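\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}{\stackrel{i.p.}{\longrightarrow}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\begin{document}

\title{\Large\bf How Far Wrong Labels Can Improve\\ Pseudoinverse Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the dimension $p$ exceeds the sample size $n$, linear discriminant analysis (LDA) is often fitted with a Moore--Penrose pseudoinverse. Lu, Shang, Yang and Zhao recently computed its limiting error for two balanced isotropic Gaussian classes. We show that in the same model the classifier can do much better when some of its training labels are wrong. We derive its limiting error under random label flips, and find that flipping helps at some Mahalanobis distance $\Delta$ if and only if $\gamma=\lim p/n$ exceeds the golden ratio. For strong signals, $\sqrt{p/n}\ll\Delta^2\ll p^2/n$, we determine the best error exponent over all labelings, including those chosen with knowledge of the population, and show that random flips attain it. Above the golden ratio it is a fraction $\gamma/(1+\sqrt{1+\gamma})^2$ of the minimax exponent, which tends to one as $\gamma\to\infty$. Correct labels give the fraction $(\gamma-1)/\gamma^2$, which tends to zero. Finally, for well-conditioned covariances and independent sub-Gaussian noise components with bounded densities, we prove a zero--one law when $p/n\gg\max(1,\Delta^2)$. With $k$ wrong labels, the error tends to $1/2$ if $k\ll p/\Delta^4$, and to $0$ if $k\gg p/\Delta^4$ and $k/n$ stays bounded below $1/2$, whichever labels are wrong. In particular, there are models in which one wrong label turns random guessing into consistent classification.
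\end{abstract}

\section{Introduction}

Fisher's discriminant rule needs the inverse of the pooled within-class covariance matrix, and this matrix is singular when there are more features than observations. The classical remedy is to use its pseudoinverse. \citet{Lu2026} showed that for two balanced isotropic Gaussian classes at a bounded Mahalanobis distance $\Delta$, and $p/n\to\gamma\in(1,\infty)$, the error of the resulting classifier is asymptotically
\begin{equation}\label{eq:source}
\Phi\left(-\frac{\sqrt{\gamma-1}}{\gamma}\cdot\frac{\Delta^2}{2\sqrt{\Delta^2+4\gamma}}\right).
\end{equation}
This formula describes a second descent beyond $\gamma=1$, followed by a return to random guessing as $\gamma$ grows. The same authors studied flipped labels by simulation and reported that they raise the error.

It is natural to regard \eqref{eq:source} as the best case, with every wrong label costing something. This paper shows that it is not, and determines how far it can be improved while the classifier, the features and the test distribution stay the same.

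The reason is geometric. The fitted direction lies in the span of the within-class residuals. With correct labels these residuals contain no trace of the mean difference, so their span misses most of it. A wrongly labeled observation leaves a copy of the mean difference in its residual and turns the span toward the direction that separates the classes.

\subsection{Contributions}

All errors below are measured on correctly labeled test points, conditionally on the training sample.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item For isotropic Gaussian classes, Theorem~\ref{thm:limit} gives the asymptotic error when the same fraction of each class is relabeled at random. It contains \eqref{eq:source} and allows both $p/n$ and $\Delta$ to diverge. Corollary~\ref{cor:golden} gives a necessary and sufficient condition for flipping to help.

\item In the same model, with $\sqrt{p/n}\ll\Delta^2\ll p^2/n$, Theorem~\ref{thm:best} bounds the error from below simultaneously for all labelings of the sample. Random flips at a suitable rate attain the exponent in this bound. When $p/n\to\infty$, it is the best exponent available to any classifier that does not know the direction of the mean difference.

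\item For well-conditioned covariances and the non-Gaussian noise of Assumption~\ref{as:general}, with $p/n\gg\max(1,\Delta^2)$, Theorem~\ref{thm:law} shows that the number of wrong labels needed for consistency is of order $p/\Delta^4$. Their positions do not matter.
\end{enumerate}

\subsection{Related Literature}

Two lines of work are relevant: pseudoinverse rules with correct labels, and classification with wrong labels.

\citet{Raudys1998} approximated the error of pseudoinverse LDA, and \citet{Bickel2004} showed that its worst-case error tends to $1/2$ when $p/n\to\infty$. Limits in the proportional regime were obtained by \citet{Cheng2022}, with an emphasis on class imbalance, and by \citet{Lu2026}. The latter is the closest work to ours, and our proof of Theorem~\ref{thm:limit} follows its division of the score into signal, noise and cross terms. \citet{Bodnar2024} computed weighted trace moments of the pseudoinverse for general covariances. \citet{LuYangZhang2024} showed that a strong common factor can improve the pseudoinverse portfolio. Our mechanism is related to theirs, but our spike is created by the labels and is absent from the test distribution.

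The study of LDA with misallocated training data goes back to \citet{Lachenbruch1966} and \citet{McLachlan1972}. It is known that label noise inflates the pooled covariance along the mean difference. In fixed dimension, with equal priors and homogeneous noise, this leaves the limiting rule unchanged; see \citet{Cannings2020}. That paper also proves that certain feature-dependent noise reduces the excess risk of nearest neighbor classifiers by a constant factor. \citet{Lee2021} show that a small fraction of corrupted labels can act as a regularizer. For ridge classifiers in the proportional regime, the formulas of \citet{ElFirdoussi2024} imply that symmetric flips only increase the error. The effect found here is larger than these earlier gains: label noise that ignores the features moves the limiting error from $1/2$ to $0$. We are not aware of an earlier result of this kind for LDA, or of a lower bound over all labelings.

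The minimax exponent that serves as our benchmark is known; see \citet{Ndaoud2022}.

\subsection{Organization}

Section~\ref{sec:setup} defines the classifier for an arbitrary labeling. Section~\ref{sec:results} states and interprets the theorems, Section~\ref{sec:numbers} evaluates the limit numerically, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:benchmark} justifies the benchmark.

\section{LDA Setup}\label{sec:setup}

Let $n$ be even, and let $y\in\{-1,1\}^n$ be the vector of true labels, with $\sum_iy_i=0$. The observations are
\[
x_i=\mu+\tfrac12y_i\delta+\Sigma^{1/2}z_i\in\mathbb R^p,\qquad i=1,\dots,n,
\]
where $\Sigma$ is positive definite and the $z_i$ are i.i.d.\ with mean zero and identity covariance. A test point comes from the same model, with either label equally likely. We write
\[
\Delta:=(\delta^\top\Sigma^{-1}\delta)^{1/2}>0,\qquad \gamma_n:=p/n.
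\]
All parameters may depend on $n$, and limits are taken as $n\to\infty$.

A \emph{labeling} is a non-constant vector $s\in\{-1,1\}^n$. It has $k(s):=\#\{i:s_i\ne y_i\}$ wrong labels. Let $\widehat\mu_+$ and $\widehat\mu_-$ be the sample means of the groups $\{s_i=1\}$ and $\{s_i=-1\}$, and let
\[
\hS_s:=\frac1n\sum_{i=1}^n(x_i-\widehat\mu_{s_i})(x_i-\widehat\mu_{s_i})^\top .
\]

\begin{definition}[Pseudoinverse LDA trained on $s$]
Put $\beta_s:=\hS_s^{+}(\widehat\mu_+-\widehat\mu_-)$. The classifier assigns $x$ to class $1$ if $\beta_s^\top\{x-(\widehat\mu_++\widehat\mu_-)/2\}>0$, and to class $-1$ otherwise. Its probability of misclassifying a test point, given the training sample, is denoted by $R(s)$.
\end{definition}

For $s=y$ this is the classifier of \citet{Lu2026}. If $\beta_s=0$, then $R(s)=1/2$. Otherwise define the margin and the offset by
\[
T(s):=\frac{\delta^\top\beta_s}{2(\beta_s^\top\Sigma\beta_s)^{1/2}},\qquad
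B(s):=\frac{\beta_s^\top\{(\widehat\mu_++\widehat\mu_-)/2-\mu\}}{(\beta_s^\top\Sigma\beta_s)^{1/2}}.
\]
Let $\zeta$ be the projection of the test noise $z$ on the unit vector along $\Sigma^{1/2}\beta_s$. Then, with probabilities taken over the test point,
\begin{equation}\label{eq:risk}
R(s)=\tfrac12\PP\{\zeta\le B(s)-T(s)\}+\tfrac12\PP\{\zeta>B(s)+T(s)\}.
\end{equation}
For Gaussian data $\zeta$ is standard normal. Among intervals of a given length, the centered one has the largest normal probability, so in this case
\begin{equation}\label{eq:risklower}
R(s)\ge\Phi(-|T(s)|).
\end{equation}

Finally, let $\varepsilon\in[0,1/2)$ be such that $\varepsilon n/2$ is an integer. \emph{Flipping at rate $\varepsilon$} means changing $\varepsilon n/2$ labels in each class, chosen independently of the observations.

\section{Main Results}\label{sec:results}

The exact results use the first two assumptions below. The zero--one law uses the third.

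\begin{assumption}\label{as:ratio}
$\liminf_n\gamma_n>1$.
\end{assumption}

\begin{assumption}\label{as:gauss}
$z_i\sim\mathcal N(0,I_p)$ and $\Sigma=\sigma^2I_p$ with $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:general}
The coordinates of $z_i$ are independent. Their sub-Gaussian norms, their densities and the condition number of $\Sigma$ are bounded by a constant $\kappa$ that does not depend on $n$.
\end{assumption}

Under Assumption~\ref{as:gauss}, the benchmark is
\[
t_*:=\frac{\Delta^2}{2\sqrt{\Delta^2+4\gamma_n}},
\]
the asymptotic margin of the nearest-centroid rule with correct labels. When $t_*\to\infty$, that rule has error $\exp\{-(1+o_p(1))t_*^2/2\}$. No classifier has a larger exponent uniformly over the direction of $\delta$ (Appendix~\ref{app:benchmark}), so we call $t_*^2/2$ the minimax exponent.

\subsection{Random Flips}

For $\gamma>1$ and $\ell>0$, define
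\[
U_\gamma(\ell):=\frac{(\gamma-1+\ell)(\gamma^2-1+\ell)}{\gamma(\gamma-1)\,\ell},\qquad
V_\gamma(\ell):=\frac{(\gamma-1+\ell)^4}{\gamma(\gamma-1)\,\ell^2}.
\]
For $\varepsilon\in[0,1/2)$, put
\begin{equation}\label{eq:t}
t_\gamma(\varepsilon):=\frac\Delta2\left\{U_\gamma(\ell)+\frac{4V_\gamma(\ell)}{(1-2\varepsilon)^2\Delta^2}\right\}^{-1/2},
\qquad \ell=1+\varepsilon(1-\varepsilon)\Delta^2 .
\end{equation}

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:ratio} and~\ref{as:gauss} hold. Let $s$ be obtained by flipping at rate $\varepsilon$, where $\sqrt n\,(1-2\varepsilon)\to\infty$, and write $t=t_{\gamma_n}(\varepsilon)$. Then, for any sequence $\Delta>0$,
\[
T(s)=(1+o_p(1))\,t+o_p(1)\qquad\text{and}\qquad R(s)-\Phi(-t)\ip0 .
\]
If $t\to\infty$, then also $-2t^{-2}\log R(s)\ip1$.
\end{theorem}

At $\varepsilon=0$ we have $t=t_*\sqrt{\gamma_n-1}/\gamma_n$, which is \eqref{eq:source}. The number $\ell$ is the apparent within-class variance along $\delta$, in units of $\sigma^2$. The term $U_\gamma$ is the cost of estimating the covariance, and the term containing $V_\gamma$ is the cost of estimating the means.

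Increasing $\ell$ has two effects. It brings $\delta$ closer to the range of $\hS_s$, and it makes the pseudoinverse give that direction less weight. The next result says when the first effect wins. Let $\varphi:=(1+\sqrt5)/2$.

\begin{corollary}\label{cor:golden}
Fix $\gamma>1$ and $\Delta>0$. The limiting error $\Phi(-t_\gamma(\varepsilon))$ has a unique minimizer in $[0,1/2)$. This minimizer is positive if and only if
\begin{equation}\label{eq:criterion}
(\gamma^2-\gamma-1)\Delta^4+8\gamma^2(\gamma-2)\Delta^2>16\gamma^3 .
\end{equation}
If $\gamma\le\varphi$, this never holds. If $\gamma>\varphi$, it holds exactly when $\Delta^2$ exceeds a finite threshold, which tends to $2$ as $\gamma\to\infty$.
\end{corollary}

Theorem~\ref{thm:limit} also accounts for the label-noise experiment of \citet{Lu2026}, in which $\Delta^2=p$. For fixed $\gamma$ and fixed $\varepsilon>0$,
\[
\lim_{\Delta\to\infty}t_\gamma(\varepsilon)=\frac{(1-2\varepsilon)\sqrt{\gamma(\gamma-1)}}{2\sqrt{\varepsilon(1-\varepsilon)}} .
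\]
The error therefore stays above its value for correct labels and decreases in $\gamma$, as they observed. At that signal strength, a fixed flip rate makes $\ell$ far too large.

\subsection{The Best Labeling}

There are $2^n-2$ labelings, and one might expect a careful choice to beat random flips by a wide margin. For strong signals it gains nothing in the exponent. Define
\[
\mathcal E(\gamma):=
\begin{cases}
(\gamma-1)/\gamma^2, & 1<\gamma\le\varphi,\\[2pt]
\gamma/(1+\sqrt{1+\gamma})^2, & \varphi<\gamma<\infty,\\[2pt]
1, & \gamma=\infty.
\end{cases}
\]

\begin{theorem}\label{thm:best}
Let Assumption~\ref{as:gauss} hold. Suppose that $\gamma_n\to\gamma\in(1,\infty]$, that $\Delta^4/\gamma_n\to\infty$ and that $\Delta^2=o(p^2/n)$. Then
\[
\frac{-\log\min_sR(s)}{t_*^2/2}\ip\mathcal E(\gamma),
\]
where the minimum is over all labelings. The same limit holds with $\min_sR(s)$ replaced by $R(s_n)$, where $s_n$ is obtained by flipping at a suitable rate that depends only on $(n,p,\Delta)$.
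\end{theorem}

The condition $\Delta^4/\gamma_n\to\infty$ is equivalent to $t_*\to\infty$. The upper bound on $\Delta$ is used only for attainment, where it ensures that a single pair of flips does not overshoot the best value of $\ell$.

With correct labels the corresponding limit is $(\gamma-1)/\gamma^2$, which never exceeds $1/4$ and vanishes at $\gamma=\infty$. In contrast, $\mathcal E$ increases continuously from $0$ to $1$. Correct labels are thus optimal in the exponent exactly when $\gamma\le\varphi$. For finite $\gamma>\varphi$, an optimal rate is
\[
\varepsilon\sim\frac{(\gamma-1)\sqrt{\gamma+1}-1}{\Delta^2}.
\]
For $\gamma=\infty$ and $\Delta^2=O(\gamma_n)$, the minimax exponent is attained by flipping almost half of the labels.

\subsection{A Zero--One Law in the Number of Wrong Labels}

When $p/n$ is large, the effect needs neither normality nor isotropy, and the wrong labels need not be random.

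\begin{theorem}\label{thm:law}
Let Assumption~\ref{as:general} hold, with $\gamma_n\to\infty$ and $\Delta^2=o(\gamma_n)$. Fix $\varepsilon_0\in(0,1/2)$, and let $0\le k_n\le\varepsilon_0n$ be integers.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $k_n\Delta^4/p\to0$, then $\max_{k(s)\le k_n}|R(s)-1/2|\ip0$.
\item If $k_n\Delta^4/p\to\infty$, then there is a constant $c>0$ such that, with probability tending to one,
\[
R(s)\le\exp\{-c\,k(s)\Delta^4/p\}\qquad\text{for all $s$ with }k_n\le k(s)\le\varepsilon_0n .
\]
\end{enumerate}
\end{theorem}

In this regime $t_*^2\asymp n\Delta^4/p$. The exponent in (b) has the same form with $k(s)$ in place of $n$, so the number of wrong labels plays the role of the sample size.

Two examples show the size of the effect. Whenever $\sqrt{p/n}\ll\Delta^2\ll p/n$, the error tends to $1/2$ with correct labels and to $0$ if a quarter of the labels are wrong. If $p=n^3$ and $\Delta^2=n^{7/4}$, the error tends to $1/2$ with correct labels and to $0$ as soon as any one label is changed.

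\section{Numerical Illustration}\label{sec:numbers}

Table~\ref{tab:values} shows that the gain is already substantial at moderate parameter values. Its entries are evaluations of \eqref{eq:t}, not simulation results. The first row has $\gamma<\varphi$, and every flip rate is harmful. At $\gamma=10$ and $\Delta=6$, flipping $15\%$ of the labels more than halves the limiting error.

\begin{table}[htb]
\centering
\begin{tabular}{cc|cccc|c}
\hline
$\gamma$ & $\Delta$ & $\varepsilon=0$ & $\varepsilon=0.05$ & $\varepsilon=0.15$ & $\varepsilon=0.25$ & $\Phi(-t_*)$\\
\hline
1.5 & 6 & 0.095 & 0.157 & 0.267 & 0.347 & 0.003\\
4 & 6 & 0.140 & 0.085 & 0.109 & 0.181 & 0.006\\
10 & 6 & 0.268 & 0.156 & 0.123 & 0.159 & 0.019\\
100 & 10 & 0.412 & 0.204 & 0.101 & 0.093 & 0.013\\
\hline
\end{tabular}
\caption{Limiting error $\Phi(-t_\gamma(\varepsilon))$ of pseudoinverse LDA, and the benchmark.}\label{tab:values}
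\end{table}

\section{Conclusion}\label{sec:conclusion}

The limit \eqref{eq:source} is not the smallest error that pseudoinverse LDA can reach on isotropic Gaussian data. For the strong signals of Theorem~\ref{thm:best}, the best exponent over all labelings is $\mathcal E(\gamma)$ times the minimax exponent, and random flips attain it. We do not propose corrupting labels in practice, since the nearest-centroid rule reaches the benchmark directly in this model. The practical implication runs the other way: in the setting of Theorem~\ref{thm:law}, correcting the labels of a data set can reduce an accurate classifier to random guessing.

Some questions remain. For bounded $\Delta$ we have optimized only over random flips, and the best data-dependent labeling is not determined. Our exponents describe the conditional error in probability, and those of the expected error may differ. Exact constants for anisotropic covariances are also left open.

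\appendix
\section{Theoretical Proofs}\label{app:proofs}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $c,C>0$ may change from line to line, and do not depend on $n$ or $s$. We use three published results.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item If $Z$ is an $n\times q$ standard Gaussian matrix with $q\ge n$, all its singular values lie within $\sqrt n+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$ \citep{Davidson2001}. If $q/n\to\gamma\in(1,\infty)$, this and the Mar\v cenko--Pastur law give
\[
n^{-1}\tr(ZZ^\top/n)^{-1}\ip\frac1{\gamma-1},\qquad n^{-1}\tr(ZZ^\top/n)^{-2}\ip\frac{\gamma}{(\gamma-1)^3}.
\]
\item If $z$ has independent centered coordinates with unit variance and bounded sub-Gaussian norms, then
\[
\PP(|z^\top Az-\tr A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\;x/\|A\|)\}.
\]
This is the Hanson--Wright inequality \citep{Rudelson2013}.
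\item If $z$ has independent coordinates with densities at most $\kappa$, and $\|v\|=1$, then $v^\top z$ has density at most $\sqrt2\kappa$ \citep{Rudelson2015}.
\end{enumerate}

Let $X$ be the $n\times p$ matrix with rows $(x_i-\mu)^\top$. For a labeling $s$, let $\one_\pm$ be the indicator vectors of its two groups and $n_\pm$ their sizes. Let $H$ be the orthogonal projection onto $\{\one_+,\one_-\}^\perp$, and put
\[
w:=\frac{\one_+}{n_+}-\frac{\one_-}{n_-},\qquad m:=\frac12\Bigl(\frac{\one_+}{n_+}+\frac{\one_-}{n_-}\Bigr).
\]
Then $Hw=Hm=Hs=0$, and
\[
\hS_s=X^\top HX/n,\qquad \widehat\mu_+-\widehat\mu_-=X^\top w,\qquad \tfrac12(\widehat\mu_++\widehat\mu_-)-\mu=X^\top m .
\]

\subsection{A Representation for Every Labeling}

In this subsection Assumptions~\ref{as:ratio} and~\ref{as:gauss} hold. After scaling and rotating, we may take $\sigma=1$ and $\delta=\Delta e$, where $e$ is the first coordinate vector of $\mathbb R^p$. Then $X=[u,Z]$ with $u=\Delta y/2+\xi$, where $\xi\in\mathbb R^n$ and $Z\in\mathbb R^{n\times(p-1)}$ are independent and standard Gaussian.

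Fix $s$ and condition on $\xi$. Let the columns of $\Gamma\in\mathbb R^{n\times(n-2)}$ be an orthonormal basis of the range of $H$, determined by $(s,\xi)$, whose first element is $Hu/\|Hu\|$. Define
\[
L:=\frac{\|Hu\|^2}{n},\qquad a:=\frac{w^\top u}{\sqrt n\,\|w\|},\qquad
\widetilde Z:=\frac{\Gamma^\top Z}{\sqrt n},\qquad g:=\frac{Z^\top w}{\sqrt n\,\|w\|}.
\]
The entries of $\widetilde Z$ and $g$ are independent $\mathcal N(0,1/n)$ variables. We have $\hS_s=Y^\top Y$ with $Y:=[\sqrt L\,e_1,\widetilde Z]$, where $e_1$ is the first coordinate vector of $\mathbb R^{n-2}$. Let $J$ be $\hS_s^+$ with its first column deleted. Then $\beta_s$ is a positive multiple of
\[
b:=a\,\hS_s^+e+Jg .
\]
With $P:=e^\top\hS_s^+e$ and $Q:=\|\hS_s^+e\|^2$, it follows that
\begin{equation}\label{eq:margin}
T(s)=\frac\Delta2\cdot\frac{aP+e^\top Jg}{\|b\|},\qquad
\|b\|^2=a^2Q+\|Jg\|^2+2a\,e^\top\hS_s^+Jg .
\end{equation}
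Note that $P^2\le Q$ and $\|J^\top e\|^2\le Q$.

To compute $P$ and $Q$, let $z^\top$ be the first row of $\widetilde Z$ and let $Z_1$ consist of the other rows. Put
\[
K:=\widetilde Z\widetilde Z^\top,\quad K_1:=Z_1Z_1^\top,\quad f:=K_1^{-1}Z_1z,\quad \chi:=\|z-Z_1^\top f\|^2,\quad h:=(1,-f^\top)^\top .
\]
Given $Z_1$, we have $f\sim\mathcal N(0,K_1^{-1}/n)$, and $n\chi$ is chi-squared with $p-n+2$ degrees of freedom. Block inversion of $G:=YY^\top=K+Le_1e_1^\top$ gives
\[
G^{-1}=\frac{hh^\top}{\chi+L}+\begin{pmatrix}0&0\\0&K_1^{-1}\end{pmatrix}.
\]
Since $\hS_s^+=Y^\top G^{-2}Y$, we have $P=Le_1^\top G^{-2}e_1$ and $Q=Le_1^\top G^{-3}e_1$. Hence
\begin{equation}\label{eq:PQ}
P=\frac{L\|h\|^2}{(\chi+L)^2},\qquad
Q=\frac{L}{(\chi+L)^2}\left(\frac{\|h\|^4}{\chi+L}+f^\top K_1^{-1}f\right).
\end{equation}
All terms here are positive. This is what makes the estimates below uniform in $L$ and $\gamma_n$.

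Put $\nu:=\gamma_n/(\gamma_n-1)^3$. For $\eta\in(0,1/4)$, let $\mathcal G(s,\eta)$ be the event that the four numbers
\[
\frac{\chi}{\gamma_n-1},\qquad(\gamma_n-1)\|f\|^2,\qquad\frac{f^\top K_1^{-1}f}{\nu},\qquad\frac{\|Jg\|^2}{\nu}
\]
lie in $[1-\eta,1+\eta]$, and that $|e^\top Jg|\le\eta\sqrt Q$ and $|e^\top\hS_s^+Jg|\le\eta\sqrt{Q\nu}$.

\begin{lemma}\label{lem:main}
There are events $\Omega_n$ determined by $Z$, with $\PP(\Omega_n)\to1$, such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item On $\Omega_n$, the eigenvalues of $ZZ^\top/n$, $K$ and $K_1$ lie in $[c\gamma_n,C\gamma_n]$ for every $s$.
\item For each $\eta$ there is $c_\eta>0$ such that $\PP(\Omega_n\setminus\mathcal G(s,\eta)\mid\xi)\le e^{-c_\eta n}$ for all large $n$ and every $s$.
\item Put $P_0:=\gamma_nL/\{(\gamma_n-1)(\gamma_n-1+L)^2\}$. On $\mathcal G(s,\eta)$, each of the ratios
\[
\frac P{P_0},\qquad\frac{Q}{P_0^2\,U_{\gamma_n}(L)},\qquad\frac{\|b\|^2}{P_0^2\{a^2U_{\gamma_n}(L)+V_{\gamma_n}(L)\}}
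\]
equals $1+O(\eta)$, with an absolute implied constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_0:=ZZ^\top/n$. By (F1), its eigenvalues lie in $[c\gamma_n,C\gamma_n]$ with probability tending to one. Moreover,
\begin{equation}\label{eq:traces}
(\gamma_n-1)\,n^{-1}\tr K_0^{-1}\ip1,\qquad \nu^{-1}n^{-1}\tr K_0^{-2}\ip1 .
\end{equation}
It suffices to check this along subsequences on which $\gamma_n$ converges in $(1,\infty]$. For a finite limit it is (F1). For an infinite limit, (F1) gives $\|K_0/\gamma_n-I\|\ip0$. Let $\Omega_n$ be the event that the eigenvalue bounds hold and that both quantities in \eqref{eq:traces} are within $\eta_n$ of one, where $\eta_n\to0$ slowly enough.

The matrices $K$ and $K_1$ are compressions of $K_0$ to subspaces of codimension $2$ and $3$. By interlacing, on $\Omega_n$ they satisfy the same eigenvalue bounds, and the same trace bounds with $\eta_n+C/n$ in place of $\eta_n$. This proves (i). Call a matrix \emph{regular} if it satisfies these bounds.

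For (ii), first condition on a value of $Z_1$ for which $K_1$ is regular. Each of the first three numbers in the definition of $\mathcal G$ is then a nonnegative quadratic form in a standard Gaussian vector, with trace $1+o(1)$ and norm at most $C/n$. By (F2), it leaves $[1-\eta,1+\eta]$ with exponentially small probability.

Next condition on a value of $\widetilde Z$ for which $K$ is regular. Then $\|J\|^2\le\|K^{-1}\|^2\le C\nu$. By interlacing, $\|J\|_F^2=\tr G^{-2}-Q$ differs from $\tr K^{-2}$ by at most $2\|K^{-1}\|^2$. So (F2) applies in the same way to the fourth number. The two linear forms in $g$ are centered Gaussian with variances at most $Q/n$ and $CQ\nu/n$, so their bounds also fail with exponentially small probability. Since $K$ and $K_1$ are regular on $\Omega_n$, (ii) follows.

For (iii), substitute $\chi=\gamma_n-1$, $\|h\|^2=\gamma_n/(\gamma_n-1)$ and $f^\top K_1^{-1}f=\nu$ in \eqref{eq:PQ}. On $\mathcal G$ this changes $P$ and $Q$ by factors $1+O(\eta)$. The results are $P_0$ and
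\[
\frac{\gamma_nL(\gamma_n^2-1+L)}{(\gamma_n-1)^3(\gamma_n-1+L)^3}=P_0^2\,U_{\gamma_n}(L).
\]
Finally, $\nu=P_0^2V_{\gamma_n}(L)$, and the cross term in $\|b\|^2$ is at most $2\eta|a|\sqrt{Q\nu}\le\eta(a^2Q+\nu)$ in absolute value.
\end{proof}

\subsection{Random Flips}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $\rho:=1-2\varepsilon$. The labeling is balanced, so $w=2s/n$, $m=\one/n$, $s^\top y=\rho n$ and $\|Hy\|^2=4n\varepsilon(1-\varepsilon)$.

\step{The margin.}
Since $U_\gamma\ge1$, both $|T(s)|$ and $t$ are at most $\Delta/2$. The claim about $T(s)$ is therefore trivial if $\Delta\to0$. By passing to subsequences, we may assume that $\Delta$ is bounded away from zero. With $\ell$ as in \eqref{eq:t},
\[
a=\frac{\rho\Delta}2+O_p(n^{-1/2})=(1+o_p(1))\frac{\rho\Delta}2,
\]
\[
L=\varepsilon(1-\varepsilon)\Delta^2+\frac{\Delta\,y^\top H\xi}{n}+\frac{\|H\xi\|^2}n=(1+o_p(1))\ell,
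\]
because the middle term has variance at most $4\ell/n$. Replacing $\ell$ by $L$ changes $U_{\gamma_n}$ and $V_{\gamma_n}$ by factors $1+o_p(1)$. Lemma~\ref{lem:main} therefore gives
\[
\frac\Delta2\cdot\frac{aP}{\|b\|}=(1+o_p(1))\,t,\qquad\|b\|\ge(1-o_p(1))|a|\sqrt Q .
\]
Given $\xi$ and $\widetilde Z$, the variable $e^\top Jg$ is centered with variance at most $Q/n$. Its contribution to $T(s)$ in \eqref{eq:margin} is thus $O_p\{\Delta/(|a|\sqrt n)\}=O_p\{1/(\rho\sqrt n)\}=o_p(1)$.

\step{The offset.}
The vector $X^\top m$ is $\mathcal N(0,I_p/n)$. It is independent of $(HX,X^\top w)$, and hence of $\beta_s$. Consequently $B(s)\sim\mathcal N(0,1/n)$.

\step{Conclusion.}
By \eqref{eq:risk}, $R(s)$ is the average of two terms of the form $\Phi\{-(1+o_p(1))t+o_p(1)\}$. The second claim follows because $\sup_x|\Phi(\lambda x+\tau)-\Phi(x)|\to0$ as $(\lambda,\tau)\to(1,0)$. The last follows from $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.
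\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:golden}]
Put $D:=\Delta^2/4$. The map $\varepsilon\mapsto\ell$ is an increasing bijection from $[0,1/2)$ to $[1,1+D)$, and $(1-2\varepsilon)^2D=1+D-\ell$. We must therefore minimize
\[
F(\ell):=\frac{\gamma(\gamma-1)D}{t_\gamma(\varepsilon)^2}
=\frac{(\gamma-1+\ell)(\gamma^2-1+\ell)}{\ell}+\frac{\{(\gamma-1+\ell)^2/\ell\}^2}{1+D-\ell}.
\]
The first term is strictly convex. The second is convex, because $(\gamma-1+\ell)^2/\ell$ is positive and convex, while $(x,v)\mapsto x^2/v$ is convex and increasing in $x$ on the positive quadrant. Also $F(\ell)\to\infty$ as $\ell\uparrow1+D$. So the minimizer is unique, and it exceeds $1$ exactly when
\[
F'(1)=-\gamma(\gamma^2-\gamma-1)-\frac{2\gamma^3(\gamma-2)}{D}+\frac{\gamma^4}{D^2}<0 .
\]
This is \eqref{eq:criterion}. If $\gamma\le\varphi$, the left side of \eqref{eq:criterion} is negative. If $\gamma>\varphi$, the corresponding quadratic equation in $\Delta^2$ has exactly one positive root. Dividing the equation by $\gamma^3$ shows that this root tends to $2$.
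\end{proof}

\subsection{The Best Labeling}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Put $D:=\Delta^2/4$. Then $D\to\infty$ and $t_*^2=D^2/(D+\gamma_n)\to\infty$. For finite $\gamma$ we have $t_*^2\sim D$. In that case $\gamma(\gamma-1)U_\gamma(\ell)$ equals $\ell+(\gamma-1)(\gamma^2-1)/\ell$ plus a constant, so its minimizer over $\ell\ge1$ is
\[
\ell_*:=\max\{1,(\gamma-1)\sqrt{\gamma+1}\}.
\]
The identity $(\gamma-1)^2(\gamma+1)-1=\gamma(\gamma^2-\gamma-1)$ shows that $\ell_*>1$ exactly when $\gamma>\varphi$. Substitution gives
\begin{equation}\label{eq:minU}
\min_{\ell\ge1}U_\gamma(\ell)=U_\gamma(\ell_*)=1/\mathcal E(\gamma).
\end{equation}

Let $\varepsilon_n$ maximize $t_{\gamma_n}(\varepsilon)$ over the nonnegative multiples of $2/n$ with $1-2\varepsilon\ge n^{-1/3}$. We shall prove that
\begin{gather}
\liminf_n\;t_{\gamma_n}(\varepsilon_n)^2/t_*^2\ge\mathcal E(\gamma),\label{eq:attain}\\
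\max_sT(s)^2\le\{\mathcal E(\gamma)+o_p(1)\}\,t_*^2 .\label{eq:converse}
\end{gather}
By Theorem~\ref{thm:limit}, \eqref{eq:attain} bounds the exponent of flipping at rate $\varepsilon_n$ from below. By \eqref{eq:risklower}, \eqref{eq:converse} bounds the exponent of every labeling from above. Together they prove the theorem.

\step{Attainment for finite $\gamma$.}
Take the smallest multiple $\varepsilon$ of $2/n$ that is at least $(\ell_*-1)/\Delta^2$. Here $\Delta^2=o(n)$, so $\varepsilon\to0$ and $\ell\to\ell_*$. Thus $t_{\gamma_n}(\varepsilon)^2/D\to1/U_\gamma(\ell_*)$, which gives \eqref{eq:attain}.

\step{Attainment for $\gamma=\infty$.}
Write $\rho=1-2\varepsilon$. Whenever $\ell=o(\gamma_n^2)$, formula \eqref{eq:t} gives
\[
\frac{D}{t_{\gamma_n}(\varepsilon)^2}\sim\Bigl(1+\frac{\gamma_n}\ell\Bigr)(1+\theta),\qquad
\theta:=\frac{(\gamma_n+\ell)^3}{\gamma_n^2\,\ell\rho^2D},
\]
whereas $D/t_*^2=1+\gamma_n/D$. By passing to subsequences, it suffices to treat two cases.

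If $D=O(\gamma_n)$, let $\rho\to0$ so slowly that $\rho\ge n^{-1/3}$ and $\rho^2D^2/\gamma_n\to\infty$. Then $\ell=1+(1-\rho^2)D\sim D$, and $\theta=O\{\gamma_n/(\rho^2D^2)\}\to0$.

If $D/\gamma_n\to\infty$, choose $\omega\to\infty$ with $\omega=o\{\min(\gamma_n,D/\gamma_n)\}$, so that also $\omega^2=o(D)$. Take the smallest multiple $\varepsilon$ of $2/n$ that is at least $\omega\gamma_n/\Delta^2$. Then $\varepsilon\to0$, $\ell/\gamma_n\to\infty$ and $\ell\le1+\omega\gamma_n+2\Delta^2/n=o(\gamma_n^2)$. Moreover,
\[
\theta\le\frac{C\ell^2}{\gamma_n^2D}\le C\Bigl(\frac{\omega^2}D+\frac{\Delta^2}{p^2}\Bigr)\to0 .
\]
In both cases $t_{\gamma_n}(\varepsilon)\sim t_*$, which gives \eqref{eq:attain}.

\step{The converse for $\gamma=\infty$.}
Every $\beta_s$ has the form $X^\top\alpha$. Its first coordinate is $u^\top\alpha$, and its other coordinates form $Z^\top\alpha$. Therefore
\[
T(s)^2=D\,\frac{(u^\top\alpha)^2}{(u^\top\alpha)^2+\|Z^\top\alpha\|^2}\le D\,\frac{\|u\|^2}{\|u\|^2+\lambda_{\min}(ZZ^\top)} .
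\]
Since $\|u\|^2=(1+o_p(1))nD$ and $\lambda_{\min}(ZZ^\top)=(1+o_p(1))p$, the right side is $(1+o_p(1))t_*^2$.

\medskip
It remains to prove \eqref{eq:converse} for finite $\gamma$. Since $T(s)^2=D(e^\top b)^2/\|b\|^2$, we must bound $(e^\top b)^2/\|b\|^2$ by $\mathcal E(\gamma)+o_p(1)$ uniformly in $s$. We work on the event $\|\xi\|\le2\sqrt n$ and divide the labelings according to $L$, which is determined by $(s,\xi)$.

\step{Labelings with $L\le\Delta$.}
There are few of these. Indeed $\Delta\|Hy\|/2\le\sqrt{nL}+\|\xi\|$, so $\|Hy\|^2\le16n/\Delta$ once $\Delta\ge4$. A group with $i$ members of one true class and $j$ of the other contributes $4ij/(i+j)\ge2\min(i,j)$ to $\|Hy\|^2$. So at most $8n/\Delta$ observations are in the minority within their group. As $y$ is balanced, the two groups have different majority classes for large $n$. Hence $s$ belongs to the deterministic set $\mathcal S_n$ of labelings within Hamming distance $8n/\Delta$ of $y$ or $-y$, and $|\mathcal S_n|=e^{o(n)}$.

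For each $s$, the projection of $\xi$ onto $\operatorname{span}(\one,s,y)$ has a chi-squared squared norm with at most three degrees of freedom. By a union bound, the maximum of this squared norm over $\mathcal S_n$ is $o_p(n)$. Consequently, uniformly over $\mathcal S_n$,
\[
L\ge n^{-1}\operatorname{dist}\{\xi,\operatorname{span}(\one,s,y)\}^2\ge1-o_p(1).
\]
The range of $H$ and the vector $w$ are orthogonal and together span $\one^\perp$. So $n(a^2+L)$ is the squared norm of the projection of $u$ onto $\one^\perp$. For $L\le\Delta$ and large $n$, this gives $a^2\ge(\Delta/2-2)^2-\Delta\ge1$.

Fix $\eta$. By Lemma~\ref{lem:main}(ii), with probability tending to one $\mathcal G(s,\eta)$ holds for all $s\in\mathcal S_n$. Then $\|b\|^2\ge(1-\eta)a^2Q$, and by \eqref{eq:margin} and Lemma~\ref{lem:main}(iii),
\[
\frac{|e^\top b|}{\|b\|}\le\frac{|a|P+\eta\sqrt Q}{\sqrt{1-\eta}\,|a|\sqrt Q}\le U_{\gamma_n}(L)^{-1/2}+O(\eta).
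\]
Since $L\ge1-o_p(1)$ and $\eta$ is arbitrary, \eqref{eq:minU} gives the required bound.

\step{Labelings with $L>\Delta$.}
There may be nearly $2^n$ of these, so we use a small-ball estimate in place of concentration. Suppose that a Gaussian vector, with any mean, has a covariance matrix with at least $d=\lceil n/2\rceil$ eigenvalues not smaller than $c/n$. Its projection onto $d$ such eigenvectors has density at most $\{n/(2\pi c)\}^{d/2}$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(Cr^2/d)^{d/2}$. Hence there is a constant $r>0$ such that the vector has norm below $r$ with probability at most $4^{-n}$.

This applies to $f$ given $Z_1$ when $\|K_1\|\le C$. It also applies to $b$ given $\widetilde Z$ when $\|K\|\le C$. To see this, note that $G$ then has at least $n-3$ eigenvalues at most $C$. The covariance of $b$ is $JJ^\top/n$, a rank-one perturbation of $(\hS_s^+)^2/n$, so it has at least $n-4$ eigenvalues not smaller than $c/n$. By a union bound, with probability tending to one, $\Omega_n$ holds and
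\[
\|f\|\ge r,\qquad\|b\|\ge r\qquad\text{for every labeling.}
\]

On $\Omega_n$, the quantities $\|z\|$, $\|g\|$, $\|f\|$, $\chi$ and $\|J\|$ are at most $C$ for every $s$, by Lemma~\ref{lem:main}(i) and the boundedness of $\gamma_n$. Since $L\ge1$ and $\|f\|\ge r$, formula \eqref{eq:PQ} gives $P\le C/L$ and $c/L\le Q\le C/L$. It follows that
\[
\|b\|\ge\max\{r,\;|a|\sqrt Q-C\}\ge c\Bigl(1+\frac{|a|}{\sqrt L}\Bigr),
\]
while
\[
|e^\top b|\le|a|P+\sqrt Q\,\|g\|\le\frac C{\sqrt L}\Bigl(1+\frac{|a|}{\sqrt L}\Bigr).
\]
So $(e^\top b)^2/\|b\|^2\le C/L\le C/\Delta\to0$. This completes the proof of \eqref{eq:converse} and of the theorem.
\end{proof}

\subsection{The Zero--One Law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Rescale the data so that $\tr\Sigma=p$. The eigenvalues of $\Sigma$ then lie in $[1/\kappa,\kappa]$, and $\|\delta\|\asymp\Delta$. Write $X=y\delta^\top/2+W$, where $W$ has rows $z_i^\top\Sigma^{1/2}$.

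\step{One event for all labelings.}
For a fixed unit vector $\alpha\in\mathbb R^n$, the vector $\sum_i\alpha_iz_i$ has independent coordinates with unit variance and bounded sub-Gaussian norms. By (F2), if $C$ is large, then $|\alpha^\top WW^\top\alpha-p|\le C\sqrt{np}$ except with probability $2\cdot10^{-n}$. The unit sphere has a $1/4$-net with at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Also, the entries of $W\delta$ are independent with fourth moments at most $C\Delta^4$. Hence, with probability tending to one,
\[
\|WW^\top-pI\|\le C\sqrt{np},\qquad\|W\delta\|\le C\sqrt n\,\Delta .
\]
The rest of the proof is deterministic on this event, and all estimates are uniform in $s$. Since $n\Delta^2=o(p)$ and $n=o(p)$,
\begin{equation}\label{eq:gram}
XX^\top=pI+\tfrac14\|\delta\|^2yy^\top+E,\qquad\|E\|\le C\sqrt{np},\qquad\|XX^\top-pI\|=o(p).
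\end{equation}
If $\beta_s\neq0$, it is a positive multiple of $\beta=X^\top\alpha$ for some unit vector $\alpha$ in the range of $H$. By \eqref{eq:gram} and $\alpha^\top m=0$,
\begin{equation}\label{eq:three}
\begin{gathered}
\beta^\top\Sigma\beta\asymp p,\qquad
\tfrac12\delta^\top\beta=\tfrac14\|\delta\|^2\,y^\top\alpha+o(\sqrt p),\\
\beta^\top X^\top m=\tfrac14\|\delta\|^2(y^\top\alpha)(y^\top m)+O(\sqrt{np}\,\|m\|).
\end{gathered}
\end{equation}

\step{Part (a).}
We may assume $\beta_s\ne0$. Since $\alpha^\top s=0$, we have $|y^\top\alpha|=|(y-s)^\top\alpha|\le2\sqrt{k(s)}$. By \eqref{eq:three},
\[
|T(s)|\le C\sqrt{k_n\Delta^4/p}+o(1)\to0 .
\]
By \eqref{eq:risk} and (F3), $|R(s)-1/2|\le\sqrt2\kappa|T(s)|$. This proves (a).

\step{Part (b): the groups.}
Let $k=k(s)\in[k_n,\varepsilon_0n]$. Then $n_\pm\ge n/2-k\ge cn$, so $\|w\|$ and $\|m\|$ are at most $C/\sqrt n$. The averages of $y$ over the two groups are $r_+$ and $-r_-$, where
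\[
r_\pm:=\frac{n/2-k}{n_\pm}\in[\tfrac12-\varepsilon_0,\,1].
\]
Thus $y^\top w=r_++r_-\ge1-2\varepsilon_0$ and $|y^\top m|=|r_+-r_-|/2\le1/2$. At each wrongly labeled index, the entry of $Hy$ has absolute value at least one. Hence $\|Hy\|\ge\sqrt k$.

\step{Part (b): the direction.}
The identity $(A^\top A)^+=A^\top\{(AA^\top)^+\}^2A$ with $A=HX$ shows that $\beta_s$ is a positive multiple of $X^\top\alpha_0$, where
\[
\alpha_0:=p^2\{(HXX^\top H)^+\}^2\,HXX^\top w
\]
lies in the range of $H$. By \eqref{eq:gram}, $\|p^2\{(HXX^\top H)^+\}^2-H\|=o(1)$. Since $Hw=0$,
\[
HXX^\top w=\tfrac14\|\delta\|^2(y^\top w)\,Hy+HEw .
\]
The first term has norm at least $c\Delta^2\sqrt k$. The second has norm at most $C\sqrt p=o(\Delta^2\sqrt k)$. Therefore $\alpha_0\ne0$ and $\beta_s\neq0$, and $\alpha=\alpha_0/\|\alpha_0\|$ is within $o(1)$ of $Hy/\|Hy\|$. In particular,
\[
y^\top\alpha=(Hy)^\top\alpha=(1+o(1))\|Hy\|\ge(1+o(1))\sqrt k .
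\]

\step{Part (b): conclusion.}
By \eqref{eq:three}, $T(s)\ge c\sqrt{k\Delta^4/p}$ and $|B(s)|\le(1/2+o(1))T(s)$. The variable $\zeta$ is centered with bounded sub-Gaussian norm. So for large $n$, both probabilities in \eqref{eq:risk} are at most $\exp\{-cT(s)^2\}$. This proves (b).
\end{proof}

\section{The Benchmark Exponent}\label{app:benchmark}

\citet{Ndaoud2022} proved a lower bound with exponent $t_*^2/2$ for the expected error in the isotropic Gaussian mixture. Our theorems concern the conditional error, so we record a version of that bound in probability.

\begin{proposition}
Let Assumptions~\ref{as:ratio} and~\ref{as:gauss} hold, with $\Delta$ bounded away from zero, and let the direction of $\delta$ be uniformly distributed. Let $R$ be the conditional error of any classifier computed from the correctly labeled sample and from $\mu$, $\sigma$ and $\Delta$. Then, for every $\eta>0$,
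\[
\liminf_n\;\PP\{R\ge\Phi(-(1+\eta)t_*)\}\ge1/2 .
\]
\end{proposition}

\begin{proof}
Take $\mu=0$ and $\sigma=1$. Let $v$ be the unit vector along $(2/n)\sum_iy_ix_i$, which is $\mathcal N(\delta,4I_p/n)$ given $\delta$. Then $\delta^\top v/2=(1+o_p(1))t_*$.

The posterior density of $\delta$ on the sphere depends only on $\delta^\top v$. It is therefore invariant under the reflection $\delta\mapsto\delta':=2(\delta^\top v)v-\delta$. The means $\delta/2$ and $-\delta'/2$ are at distance $|\delta^\top v|$, and so are $\delta'/2$ and $-\delta/2$. For each of these two pairs of normal laws, the two error probabilities of any test add up to at least $2\Phi(-|\delta^\top v|/2)$. Hence the errors of a fixed rule under $\delta$ and under $\delta'$ add up to at least $2\Phi(-|\delta^\top v|/2)$. By the invariance, $R\ge\Phi(-|\delta^\top v|/2)$ with posterior probability at least $1/2$.
\end{proof}

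\end{document}
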